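# A Sharp Sample Threshold for a Mixture of Many Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many samples are needed to estimate a balanced mixture of many linear regressions in high dimension. Suppose the $k$ regression vectors in $\mathbb R^d$ are at least $R$ noise standard deviations apart. The threshold is $kd\log R/\log(R/k)$ when $R\gg k$, and $2\sqrt2\,k^2d\log R/R$ when $\sqrt{\log k}\ll R\ll k$. The transition is all-or-nothing. Slightly below the threshold, every estimator has worst-case error of order $R$. Slightly above it, every vector can be located to the order of the noise, with no bound on the norms of the vectors. In particular, missing labels cost nothing at a fixed accuracy $\epsilon$ exactly when $R\ge k^{1+\epsilon^2-o(1)}$. This gives the exact limit to which the local guarantee for EM of Kwon and Caramanis, combined with any initializer, could be improved.

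## 1 Introduction

In a mixture of linear regressions (MLR), each response comes from one of $k$ linear models, and the label of that model is hidden. Kwon and Caramanis [1] proved that the Expectation-Maximization (EM) algorithm converges locally for any $k$. For equal weights, they require a signal-to-noise ratio (SNR) $R\ge Ck\log^2k$ and a starting point within $cR/(k\log k)$ of the truth. Accuracy $\epsilon$ then takes $\tilde O(k^2d/\epsilon^2)$ samples per iteration, whatever the distances between the regression vectors. They asked whether an SNR of order $k$ is needed, and called for lower bounds.

In this paper, we find the best sample size that any procedure can achieve, initialization included. Its form changes at $R\asymp k$, and we obtain the exact leading constant on both sides.

### 1.1 Related Work

For two components, minimax rates were obtained in [2, 3]. For general $k$, most work concerns algorithms [4, 5, 6, 7]. Recently, Cao, Qi and Wang [8] gave polynomial-time density estimation, and exact recovery in the noiseless case. Diakonikolas and Kane [7, Section 8.11] showed that separation $k^{-2/3}$ can force $\exp(\Omega(k^{2/3}))$ samples. These results do not locate a sharp threshold for separated mixtures.

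All-or-nothing transitions are known for sparse regression [9], sparse tensor PCA [10], and regression with unmatched samples [11]. Banks et al. [12] studied Gaussian mixtures in the order of limits used here, first $d\to\infty$ and then $k\to\infty$. For random models with a fixed number of hidden directions, Aubin et al. [13] express the mutual information as a matrix variational problem. We do not use that formula.

Several of our tools are borrowed. Splitting a posterior according to overlap with the truth is the Franz–Parisi method [14, 15]. Counting points near a hyperplane is the consensus score of RANSAC [16]. The Fourier transform of the residual distribution was used for MLR by Chen, Li and Song [6].

### 1.2 Main Contribution

Our lower bound uses a different example on each side of $R\asymp k$. At high SNR, the vectors are random and orthogonal, and they hide one another. At low SNR, $k-1$ known vectors surround one unknown vector and cover its samples with the densest background that the separation allows.

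We then show that these examples are the hardest ones, up to a factor $1+o(1)$. The matching estimator scores each candidate vector separately, using only its residuals. At low SNR, the score is designed so that distant components cancel out of it, wherever they lie.

## 2 Preliminaries

We observe $n$ independent copies of $(X,y)$, where
$$y=\langle X,\beta_z^*\rangle+\xi .$$
Here $X\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$, and the hidden label $z$ is uniform on $[k]$. These three variables are independent.

### 2.1 The Estimation Problem

Let $\Theta_R$ be the set of $k$-tuples with $\min_{i\ne j}\|\beta_i^*-\beta_j^*\|\ge R$. An estimator outputs $k$ vectors, and its error is
$$\mathrm{err}=\min_{\pi\in S_k}\max_j\|\hat\beta_{\pi(j)}-\beta_j^*\|.$$
Let $n^*(\epsilon)$ be the least $n$ for which some estimator has $\mathrm{err}\le\epsilon$ with probability at least $1/2$ throughout $\Theta_R$.

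For a large constant $K$ and $k\ge K$, we define two regimes and a critical ratio $\alpha^*$:
$$\text{high SNR: }\ R\ge Kk,\qquad \alpha^*=\frac{k\log R}{\log(R/k)};$$
$$\text{low SNR: }\ K\sqrt{\log k}\le R\le k/K,\qquad \alpha^*=\frac{2\sqrt2\,k^2\log R}{R}.$$

### 2.2 Notations

We write $\phi$ for the standard normal density and $Z$ for a standard normal variable. Given a slack $\delta\in(0,1/2)$, put
$$\gamma=\frac{\delta}{100},\qquad m=\frac nk,\qquad J=\int\phi^2=\frac1{2\sqrt\pi},\qquad \lambda=\frac{k}{\sqrt{2\pi}R}.$$
At low SNR, $\alpha^*=2k\lambda\log R/J$. Constants $C,c>0$ depend only on $\delta$ and $\epsilon$. The constant $K$ is chosen last, and we use its largeness without further comment.

## 3 Main Results

We begin with the lower bound.

**Theorem 3.1.** *For every $\delta\in(0,1/2)$ there is $K$ with the following property. Fix $(k,R)$ in either regime and let $n\le(1-\delta)\alpha^*d$. Draw the parameters as below. For every estimator, the stated bound holds with probability tending to one as $d\to\infty$.*

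*(a) High SNR. Let $\beta_j^*=Ru_j/\sqrt2$, where $u_1,\dots,u_k$ is a uniformly random orthonormal system. If $\hat P$ projects onto the span of the outputs, then*
$$\frac1k\sum_j\|\hat Pu_j\|^2\le Ck^{-1/4}\sqrt{\log k}.$$

*(b) Low SNR. For $j<k$, let $\beta_j^*$ be $R$ times the $j$th coordinate vector. Let $\beta_k^*=\gamma Ru$, where $u$ is a uniform unit vector in the remaining coordinates. Then every output satisfies*
$$\langle\hat\beta_j,u\rangle^2\le C\|\hat\beta_j\|^2/\sqrt{\log R}.$$

*In both cases the parameters lie in $\Theta_R$, and the bound implies $\mathrm{err}\ge\delta R/200$.*

The matching upper bound is non-asymptotic.

**Theorem 3.2.** *For every $\delta\in(0,1/2)$ and $\epsilon>0$ there is $K$ with the following property. Suppose $(k,R)$ is in either regime and*
$$n\ge(1+\delta)\max\{\alpha^*,\,k(1+\epsilon^{-2})\}\,d .$$
*Then some estimator has $\mathrm{err}\le\epsilon$ with probability at least $1-Cke^{-cd}$, throughout $\Theta_R$.*

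**Remark 1 (All or nothing).** Since $\alpha^*\ge k$, we may take $\epsilon=\delta^{-1/2}$ once $n\ge(1+3\delta)\alpha^*d$. The error thus falls from order $R$ to order one across the threshold. If $R\le k^{1+o(1)}$, then $\alpha^*/k\to\infty$ and the error falls to $o(1)$.

The second term in Theorem 3.2 is the classical cost of regression with known labels. This gives the full sample complexity.

**Corollary 3.3.** *Fix $\epsilon>0$. As $d\to\infty$ and then $K\to\infty$, in both regimes,*
$$n^*(\epsilon)=(1+o(1))\max\{\alpha^*,\,k(1+\epsilon^{-2})\}\,d .$$

**Discussion of Main Results.** The table lists some cases. Its second row follows by comparison with $R=k/K$ and $R=Kk$, because $\Theta_R$ shrinks as $R$ grows.

| SNR | $n^*(\epsilon)/d$ |
|---|---|
| $R=k^a$, $0<a<1$ | $\sim2\sqrt2\,a\,k^{2-a}\log k$ |
| $R\asymp k$ | $\Theta(k\log k)$ |
| $R\asymp k\log^2k$, as in [1] | $\sim k\log k/(2\log\log k)$ |
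| $R=k^a$, $a>1$ | $\sim k\max\{a/(a-1),\,1+\epsilon^{-2}\}$ |

There are three consequences for [1].

- In its SNR range, $\alpha^*d$ is the sharp threshold for producing the initialization that it assumes.
- At its smallest SNR, no procedure can succeed with $O(kd)$ samples. That requires $R\ge k^{1+\Omega(1)}$.
- Independence of the largest pairwise distance persists down to the threshold. Independence of the smallest distance, with the same constant as for labeled data, holds exactly when $R\ge k^{1+\epsilon^2-o(1)}$.

Our estimator uses exhaustive search. We do not claim that EM, or any efficient algorithm, attains the threshold.

## 4 Analysis of the Lower Bound

Both examples are instances of the following model. A hidden $D\times\ell$ matrix $U$ is uniform among those with orthonormal columns. Each observation consists of $X\sim\mathcal N(0,I_D)$, an independent side variable $V$, and a response with density $p(y\mid a,V)$, where $a=U^\top X$. Neither $p$ nor the law of $V$ depends on $D$.

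For an $\ell\times\ell$ matrix $Q$ with $\|Q\|_{op}\le1$, define
$$p_Q(y\mid a,V)=\mathbb E_{G\sim\mathcal N(0,I_\ell)}\,p\big(y\mid Qa+(I-QQ^\top)^{1/2}G,\,V\big).$$
Thus $p_I=p$, and $p_0$ does not depend on $a$. With expectation under the true model, put
$$\Lambda(Q)=\mathbb E\log\frac{p_Q}{p_0},\qquad \mathcal I(Q)=-\tfrac12\log\det(I-QQ^\top).$$
Candidates having overlap $Q$ with $U$ gain $\Lambda(Q)$ per sample and lose $\mathcal I(Q)$ per dimension. If the loss dominates, almost nothing is learned.

**Lemma 4.1.** *Suppose $\log(p_Q/p_0)$ is continuous in $Q$ and has an integrable envelope. Suppose that, for some $\tau>0$ and all $Q$,*
$$\alpha\Lambda(Q)\le(1-\delta/2)\,\mathcal I(Q)+\tau.\tag{1}$$
*Let $D\to\infty$ with $n/D\to\alpha$. Then every data-dependent orthogonal projection $\hat P$ of rank at most $\ell$ satisfies $\|\hat PU\|_F^2\le\sqrt{32\ell\tau/\delta}$ with probability tending to one.*

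For the rest of this section, $\alpha=(1-\delta)\alpha^*$. The three lemmas are proved in Appendix A.

### 4.1 Bounding $\Lambda$ at High SNR

Example (a) has $D=d$, $\ell=k$ and no side variable. Locating one vector to relative precision $1/s$ costs $\log s$ per dimension. It gains only about $\log(1+s/k)$ on each sample of that component.

**Lemma 4.2.** *In example (a), inequality (1) holds with $\tau=5\sqrt k\log k$.*

### 4.2 Bounding $\Lambda$ at Low SNR

Example (b) has $D=d-k+1$ and $\ell=1$, and $V$ consists of the first $k-1$ covariates. The known components create a nearly flat background of height $\lambda$. Against it, a bump $\phi$ carries information about $J/(2\lambda)$.

**Lemma 4.3.** *In example (b), inequality (1) holds with $\tau=C/\log R$.*

*Proof of Theorem 3.1.* Extra samples can be ignored, so take $n=\lfloor\alpha d\rfloor$. In both examples $p_Q$ is continuous in $Q$. Moreover, $|\log p_Q|$ is at most a multiple of $1+y^2+\|a\|^2$, uniformly in $Q$. So Lemma 4.1 applies.

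Lemma 4.2 gives (a). Some $j$ then has $\|\hat Pu_j\|^2\le1/2$, and $\beta_j^*$ is at least $R/2$ from every output.

For (b), use Lemma 4.3 and apply Lemma 4.1 to each of the $k$ outputs, restricted to the last $D$ coordinates. Every output is then at least $\gamma R/2$ from $\beta_k^*$. ∎

## 5 Analysis of the Matching Estimator

Assume the sample size of Theorem 3.2. For a function $\Psi$, define
$$T_\Psi(\beta)=\sum_{i=1}^n\Psi(y_i-\langle X_i,\beta\rangle),\qquad r(\beta)=\min_j\|\beta-\beta_j^*\|.$$
Given label $j$, the residual $g=y-\langle X,\beta\rangle$ is centered Gaussian with variance $s_j^2=1+\|\beta-\beta_j^*\|^2$. By separation,
$$\text{every }s_j\ge\max\{1,r(\beta)\},\quad\text{and all but at most one }s_j\ge R/2.\tag{2}$$
Put $b=1/k+1/R$. The sample size gives $m\ge d$ and
$$\sqrt{nbd}\le2m\ \text{ at high SNR},\qquad \sqrt{nbd}\le m/\sqrt{\log R}\ \text{ at low SNR}.\tag{3}$$

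We use three lemmas, proved in Appendix B. The first controls the local variation of a score.

**Lemma 5.1.** *Let $\Psi$ be Lipschitz with $\|\Psi'\|_1+\|\Psi'\|_\infty\le A$, and let $\bar T=T_\Psi-\mathbb ET_\Psi$. There is a universal $C_0$ such that $\mathbb ET_\Psi$ is $C_0Anb$-Lipschitz. For any $\beta_0$, $\nu>0$ and $x\ge1$, with probability at least $1-2e^{-xd}$,*
$$\sup_{\|\beta-\beta_0\|\le\nu}|\bar T(\beta)-\bar T(\beta_0)|\le C_0A\nu x\sqrt{nbd}.$$
*The same holds if the sum is restricted to samples whose labels lie in a fixed set.*

The second supplies a score whose false positives are just rare enough for a union bound. The sharp constants enter here.

**Lemma 5.2.** *There are a function $\Psi$, a level $\theta$, and constants $A,K_0$ depending only on $\delta$, such that:*

*(i) $\|\Psi'\|_1+\|\Psi'\|_\infty\le A$, and $\mathbb ET_\Psi$ is $Am$-Lipschitz;*

*(ii) $P\big(T_\Psi(\beta_j^*)<(\theta+\gamma)m\big)\le e^{-cd}$ for every $j$;*

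*(iii) $P\big(T_\Psi(\beta)\ge\theta m\big)\le r(\beta)^{-(1+\gamma)d}$ whenever $r(\beta)\ge K_0$.*

The third improves constant accuracy to accuracy $\epsilon$ on the same data.

**Lemma 5.3.** *Let $K_1$ depend only on $\delta$. There is a function $\Psi_1$ such that, for each $j$, the following holds with probability at least $1-Ce^{-cd}$. For every $\tilde\beta$ within $K_1$ of $\beta_j^*$, every maximizer of $T_{\Psi_1}$ on $\{\|\beta-\tilde\beta\|\le K_1+\epsilon\}$ is within $\epsilon$ of $\beta_j^*$.*

*Proof of Theorem 3.2.* Call $\beta$ accepted if $T_\Psi(\beta)\ge(\theta+\gamma)m$. By (ii), all true vectors are accepted except with probability $ke^{-cd}$.

Let $l_0$ be a large constant and $l\ge l_0$. The shell $\{2^l\le r(\beta)<2^{l+1}\}$ contains an $l^{-2}$-net with at most $k(5\cdot2^ll^2)^d$ points. At each net point, apply (iii), and apply Lemma 5.1 with $\nu=l^{-2}$ and $x=2l$. The probability of any failure in this shell is at most
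$$k(5\cdot2^ll^2)^d\big(2^{-(1+\gamma)ld}+2e^{-2ld}\big)\le3k\,2^{-\gamma ld/2}.$$
If there is no failure, (i) and (3) show that on the whole shell
$$T_\Psi<\theta m+4C_0Am/l+Am/l^2<(\theta+\gamma)m.$$
Sum the failure probabilities over $l\ge l_0$. Except with probability $Cke^{-cd}$, every accepted point is within $K_1=2^{l_0}$ of a true vector.

Choose $k$ accepted points at mutual distance at least $R$. They exist because the true vectors qualify. Since $R>2K_1$, they are close to distinct true vectors. Refine each of them by Lemma 5.3. ∎

*Proof of Corollary 3.3.* It remains to rule out $n=\lfloor\mu kd\rfloor$ with $\mu<1+\epsilon^{-2}$. Draw $\beta_1^*\sim\mathcal N(0,s^2I/d)$. Fix the other vectors to be $R$-separated with norms at least $2s+R$. The tuple lies in $\Theta_R$ with probability tending to one.

Reveal the labels, and let $\mathbf X$ be the design matrix of component 1. The posterior of $\beta_1^*$ is Gaussian with covariance $\Sigma=(\mathbf X^\top\mathbf X+ds^{-2}I)^{-1}$. By the Marchenko–Pastur law, $\operatorname{tr}\Sigma$ has a limit. As $s\to\infty$, this limit increases to $1/(\mu-1)$ if $\mu>1$, and to infinity otherwise. Fix $s$ so that it exceeds $\epsilon^2$.

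Since $\|\Sigma\|_{op}\le s^2/d$, the squared norm of a $\mathcal N(0,\Sigma)$ vector concentrates at $\operatorname{tr}\Sigma$. By Anderson's inequality, every ball of radius $\epsilon$ has vanishing posterior mass. This applies to the balls around the $k$ outputs. ∎

## 6 Conclusion and Future Works

We found the sharp sample threshold for balanced MLR on both sides of the SNR scale identified in [1]. For $R\asymp k$ we obtained its order but not its constant, and our upper bound does not reach $R\lesssim\sqrt{\log k}$. The lower bound takes $d\to\infty$ before $k$. Removing these restrictions, and treating unequal weights, are natural next steps.

## Appendix A: Proofs for the Lower Bound

### A.1 Proof of Lemma 4.1

Let $U'$ be an independent copy of $U$. For $D\ge2\ell$, the matrix $Q=U'^\top U$ has density
$$c_D\det(I-QQ^\top)^{(D-2\ell-1)/2}$$
on $\{\|Q\|_{op}<1\}$ [17]. Integrating over $\|Q\|_F\le D^{-1/2}$ shows that $c_D$ is at most polynomial in $D$.

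Define
$$\mathcal Z=\mathbb E_{U'}\prod_i\frac{p(y_i\mid U'^\top X_i,V_i)}{p_0(y_i\mid V_i)}.$$
This is the likelihood ratio of the data against the model $p_0$. Hence $P(\mathcal Z\le1/D)\le1/D$.

Put $h=16\tau/\delta$, and let $\mathcal Z_h$ be the same average restricted to $\|Q\|_F^2\ge h$. Condition on $U$ and on all $(a_i,V_i,y_i)$. For fixed $U'$, the vectors $U'^\top X_i$ are then independent with laws $\mathcal N(Qa_i,I-QQ^\top)$. So the conditional mean of $\mathcal Z_h$ is
$$c_D\int_{\|Q\|_F^2\ge h}\exp\Big(\sum_i\log\frac{p_Q}{p_0}(y_i\mid a_i,V_i)-(D-2\ell-1)\mathcal I(Q)\Big)\,dQ.$$
By the uniform law of large numbers on a compact set, the sum is $\alpha D\Lambda(Q)+o_P(D)$ uniformly in $Q$. On the domain, $\mathcal I(Q)\ge\|Q\|_F^2/2\ge8\tau/\delta$. By (1), for large $D$ the exponent is at most
$$D\big(\tau-\delta\mathcal I(Q)/4\big)+o_P(D)\le-\tau D+o_P(D).$$
Markov's inequality gives $\mathcal Z_h/\mathcal Z\to0$ in probability. Thus, if $U''$ is drawn from the posterior,
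$$P(\|U''^\top U\|_F^2\ge h)\to0.\tag{4}$$

Let $\mathcal E=\{\|\hat PU\|_F^2>\sqrt{2\ell h}\}$, let $w=P(\mathcal E\mid\text{data})$, and let $M=\mathbb E[UU^\top\mathbf 1_{\mathcal E}\mid\text{data}]$. Given the data, $U$ and $U''$ are independent with the same law. Therefore
$$2hw^2\le\frac{\langle M,\hat P\rangle^2}{\ell}\le\|M\|_F^2\le hw^2+\ell\,P\big(\|U''^\top U\|_F^2\ge h\mid\text{data}\big).$$
By (4), $\mathbb Ew^2\to0$, and so $P(\mathcal E)\to0$. ∎

### A.2 Proof of Lemma 4.2

Put $\rho=R/\sqrt2$. Let $Q_j$ be the $j$th row of $Q$, and set
$$S_j=(1-\|Q_j\|^2)^{-1/2},\qquad t_j=\min\{S_j,R\}.$$
Hadamard's inequality gives $\sum_j\log S_j\le\mathcal I(Q)$.

Here $p_0$ is the $\mathcal N(0,1+\rho^2)$ density. We have $p_Q/p_0=\frac1k\sum_jL_j$, where $L_jp_0$ is the Gaussian density with mean $\rho\langle Q_j,a\rangle$ and variance $1+\rho^2/S_j^2$. The variable $Y=y/\sqrt{1+\rho^2}$ is standard normal given the label $z$, and
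$$L_j\le t_j\,e^{Y^2/2}.\tag{5}$$

Let $c_{jz}=\rho^2Q_{jz}/(1+\rho^2)$. Averaging the product of $\phi(y-\rho a_z)$ and $L_jp_0$ over $a$ gives the diagonal of a bivariate normal density with correlation $c_{jz}$. Hence
$$\mathbb E[L_j\mid z]=\int\frac{\exp\big(-Y^2/(1+c_{jz})\big)}{2\pi\sqrt{1-c_{jz}^2}\;\phi(Y)}\,dY=\frac1{1-c_{jz}}.\tag{6}$$

Call $j$ and $z$ matched if $Q_{jz}\ge1-k^{-1/2}$. Rows and columns of $Q$ have norm at most one, so each has at most one entry above $3/4$. In particular, the matched pairs form a partial matching.

For $Q_{jz}\le3/4$, (6) is at most $1+4|Q_{jz}|$. For any other unmatched entry it is at most $\sqrt k$. Since $\sum_j|Q_{jz}|\le\sqrt k$,
$$\mathbb E[L'\mid z]\le1+\frac5{\sqrt k},\qquad\text{where } L'=\frac1k\sum_{j\text{ not matched to }z}L_j.$$

If $z$ is unmatched, Jensen's inequality gives $\mathbb E[\log(p_Q/p_0)\mid z]\le5/\sqrt k$. If $z$ is matched to $j$, then $t_j\ge k^{1/5}$, and (5) gives $p_Q/p_0\le(1+t_j/k)\,e^{Y^2/2}(1+L')$. In that case
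$$\mathbb E[\log(p_Q/p_0)\mid z]\le\log(1+t_j/k)+2.$$

We claim that
$$\frac\alpha k\big(\log(1+t/k)+2\big)\le(1-\delta/2)\log t\qquad\text{for }k^{1/5}\le t\le R.$$
The left side is convex in $\log t$, so it suffices to check the endpoints. At $t=R$ it is at most $(1-\delta)(1+3/\log K)\log R$. At $t=k^{1/5}$ it is at most $3\alpha/k$, and
$$\frac\alpha k\le1+\frac{\log k}{\log K}\le\frac{2\log k}{\log K}.$$
Both endpoint inequalities follow. Averaging over $z$,
$$\alpha\Lambda(Q)\le(1-\delta/2)\sum_j\log S_j+\frac{5\alpha}{\sqrt k}\le(1-\delta/2)\mathcal I(Q)+5\sqrt k\log k.\qquad∎$$

### A.3 Proof of Lemma 4.3

Put $\rho=\gamma R$. For $q\in[-1,1]$, let $f_q$ be the Gaussian density with mean $q\rho a$ and variance $1+\rho^2(1-q^2)$. Then $\mathbb E_af_q=f_0$, and
$$p_q=\frac{B+f_q}{k},\qquad B(y)=\sum_{j<k}\phi(y-RV_j).$$

**The background.** Let $\mathbb E_0$ and $P_0$ refer to drawing $y\sim f_0$ independently of $V$. Then $x=y/R$ is centered Gaussian with variance at most $2\gamma^2$. We have
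$$\lambda_y:=\mathbb E_VB(y)=\frac{k-1}{\sqrt{2\pi(1+R^2)}}\exp\Big(-\frac{y^2}{2(1+R^2)}\Big)\ge(1-\gamma)\lambda e^{-x^2/2}.$$
Define the good event $\mathcal G=\{B(y)\ge(1-\gamma)\lambda_y\}$. We claim that
$$\mathbb E_0\frac{\mathbf 1_{\mathcal G}}{B}\le\frac{1+3\gamma}{\lambda},\qquad P_0(\mathcal G^c)\le\frac C{\lambda^4},\qquad \mathbb E_0\log^6(1+1/B)\le C.\tag{7}$$

The first bound follows from $\mathbb E_0e^{x^2/2}\le(1-2\gamma^2)^{-1/2}$. For the second, the summands of $B$ lie in $[0,1]$. The Chernoff bound gives
$$P_0(\mathcal G^c\mid y)\le e^{-\gamma^2\lambda_y/2}\le C\lambda^{-4}e^{2x^2},$$
and we average over $x$.

For the third, we use
$$P(|Z-x|>v)\le\exp(-cve^{-x^2})\qquad\text{for all }v\ge0.$$
When $v\le2|x|+2$, this follows from $P(|Z-x|\le v)\ge c\min\{v,1\}e^{-x^2/2}$. For larger $v$, it follows from $P(|Z|>v/2)\le e^{-v^2/8}$.

Thus, given $y$, the gap $\Delta=\min_j|y-RV_j|$ is dominated by an exponential variable with mean $Ce^{x^2}/\lambda$. This gives $\mathbb E_0\Delta^{12}\le C$. Since $\log(1+1/B)\le2+\Delta^2/2$, (7) is proved.

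**Large overlap.** Suppose $\mathcal I(q)\ge(1-\gamma)\log R$. Gibbs' inequality gives $\Lambda(q)\le\Lambda(1)$, and
$$k\Lambda(1)=\mathbb E_{a,V}\int\Big[(B+f_1)\log\frac{B+f_1}{B+f_0}-f_1+f_0\Big]dy.$$
By Taylor's theorem, the integrand is at most $(f_1-f_0)^2/(2B)$. It is also at most $f_1\log(1+1/B)+f_0$. We use the first bound on $\mathcal G$ and the second on $\mathcal G^c$.

The function $\mathbb E_af_1^2$ is $J$ times the $\mathcal N(0,\rho^2+1/2)$ density. Hence $\mathbb E_a(f_1-f_0)^2\le(1+\gamma)Jf_0$. By (7) and Cauchy–Schwarz,
$$k\Lambda(1)\le\frac{(1+\gamma)(1+3\gamma)J}{2\lambda}+\frac C{\lambda^2}\le\frac{(1+5\gamma)J}{2\lambda}.$$
Since $\alpha=(1-\delta)2k\lambda\log R/J$,
$$\alpha\Lambda(q)\le(1-\delta)(1+5\gamma)\log R\le(1-\delta/2)\mathcal I(q).$$

**Small overlap.** Otherwise, $\rho\sqrt{1-q^2}\ge\gamma R^\gamma$. So $f_q$ and $f_0$ are both bounded by $\zeta=R^{-\gamma/2}$. Write
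$$k\Lambda(q)=\mathbb E\int(B+f_0)\log\frac{B+f_q}{B+f_0}\,dy+\mathbb E\int(f_1-f_0)\log\frac{B+f_q}{B+f_0}\,dy.$$
The first term is nonpositive, because $\log v\le v-1$. The second is at most $2\mathbb E_0\log(1+\zeta/B)$.

On $\mathcal G$, bound this logarithm by $\zeta/B$. On $\mathcal G^c$, separate the cases $B\ge\sqrt\zeta$ and $B<\sqrt\zeta$ to obtain
$$\log(1+\zeta/B)\le\sqrt\zeta+\frac{4\log^3(1+1/B)}{\log^2(1/\zeta)}.$$
By (7) and Cauchy–Schwarz, $k\Lambda(q)\le C/(\lambda\log^2R)$. Therefore $\alpha\Lambda(q)\le C/\log R$. ∎

## Appendix B: Proofs for the Matching Estimator

### B.1 Proof of Lemma 5.1

Let $g$ and $Z$ be jointly Gaussian and centered, with standard deviations $s$ and $1$. Then $\mathbb E[e^{|Z|}\mid g]\le Ce^{|g|/s}$. Multiplying by the density of $g$ gives
$$\mathbb E\,|\Psi'(g)|e^{|Z|}\le C\|\Psi'\|_1/s.$$
The constants in this proof are universal.

Let $F$ be the difference between one summand of $T_\Psi$ at $\beta$ and at $\beta'$. Write $F$ as the integral of its derivative along the segment. By (2), $\frac1k\sum_j1/s_j\le2b$ at every point of the segment. Jensen's inequality and $|Z|^p\le p!\,e^{|Z|}$ give
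$$\mathbb E|F|^p\le p!\,b\,(CA\|\beta-\beta'\|)^p\qquad(p=1,2,\dots).$$
This bound remains true when the labels are restricted. The case $p=1$ is the Lipschitz claim. Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$|\bar T(\beta)-\bar T(\beta')|\le CA\|\beta-\beta'\|(\sqrt{nbu}+u).$$

For $l\ge1$, take a $2^{-l}\nu$-net of the ball with at most $e^{2ld}$ points. Level $0$ is $\{\beta_0\}$. Link each net point to its nearest point at the previous level, and apply the last bound with $u=(x+3l)d$. The total failure probability is at most $2e^{-xd}$. Summing along the links and using $d\le nb$ proves the lemma. ∎

### B.2 Proof of Lemma 5.2

Write $r=r(\beta)$.

**High SNR.** Choose $W\ge1$ with $P(|Z|\le W)\ge1-\gamma$. Let $\Psi$ equal one on $[-W,W]$, vanish outside $[-2W,2W]$, and be linear in between. Put $\theta=1-3\gamma$.

Property (i) follows from Lemma 5.1 and $nb\le2m$. Since $\mathbb ET_\Psi(\beta_j^*)\ge(1-\gamma)m$, the Chernoff bound gives (ii).

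For (iii), let $h=\min\{r,\max\{r,R\}/k\}$. By (2),
$$P(|g|\le2W)\le\frac{2W}{kr}+\frac{4W}{\max\{r,R\}}\le\frac{6W}{kh}.$$
Take $K\ge K_0=(40W)^{1/\gamma}$, so that $h\ge K_0$. The bound $P(\mathrm{Bin}(n,p)\ge v)\le(enp/v)^v$ gives
$$P(T_\Psi(\beta)\ge\theta m)\le(40W/h)^{\theta m}\le h^{-(1-4\gamma)m}.$$
Checking $r\le R$ and $r\ge R$ separately shows that
$$\log h\ge\frac{\log(R/k)}{\log R}\,\log r .$$
So the probability is at most $r^{-(1-4\gamma)(1+\delta)d}$, which proves (iii).

**Low SNR.** Let $\chi:\mathbb R\to[0,1]$ be smooth and even, zero on $[-w,w]$, and one outside $[-2w,2w]$. Let $\psi$ have Fourier transform $\chi(\omega)e^{-\omega^2/2}$. Then $\psi$ is a real Schwartz function with $|\psi|\le1/2$ and $\int\psi^2\le J$. The function
$$\kappa(s)=\mathbb E\psi(sZ)=\frac1{2\pi}\int\chi(\omega)e^{-(1+s^2)\omega^2/2}\,d\omega$$
is positive and strictly decreasing. Fix $w=w(\delta)$ small enough that $\kappa(1)\ge(1-\gamma)J$.

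Since $\chi$ vanishes near zero, $\kappa(s)+|\kappa'(s)|\le Ce^{-w^2s^2/4}$. The assumption $R\ge K\sqrt{\log k}$ therefore gives
$$\kappa(s)+|\kappa'(s)|\le k^{-2}\qquad\text{for }s\ge R/2.\tag{8}$$
Define
$$\Psi=\lambda\log(1+\psi/\lambda),\qquad\theta=J/2-2\gamma.$$
As $\lambda$ is large, $0\le\psi-\Psi\le(1+\gamma)\psi^2/(2\lambda)$.

*Property (i).* We have $|\Psi'|\le2|\psi'|$. By (2) and (8), $\mathbb ET_\psi=m\sum_j\kappa(s_j)$ is $Cm$-Lipschitz. Also $|(\psi-\Psi)'|\le|\psi'|/\lambda$. So Lemma 5.1 shows that $\mathbb ET_{\psi-\Psi}$ has Lipschitz constant at most $Cnb/\lambda$, which is $O(m)$.

*Property (ii).* At $\beta_j^*$, the residual density is at most $1/k+1/(\sqrt{2\pi}R)=(1+\lambda)/k$. Hence
$$\mathbb ET_\Psi(\beta_j^*)\ge m\kappa(1)-m\,\frac{(1+\gamma)(1+\lambda)J}{2\lambda}\ge mJ\big(\tfrac12-2\gamma\big).$$
This exceeds $(\theta+\gamma)m$ by at least $\gamma m/3$. The summands are bounded by one. By (3), their total variance is at most $Cnb\le Cm^2/d$. Bernstein's inequality gives (ii).

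*Property (iii).* Choose $K_0$ with $\kappa(K_0)\le\gamma/2$. For $r\ge K_0$, (2) and (8) give $\mathbb E\psi(g)\le\gamma/k$. Therefore
$$\mathbb E\exp(T_\Psi(\beta)/\lambda)=(1+\mathbb E\psi(g)/\lambda)^n\le e^{\gamma m/\lambda}.$$
The sample size gives $mJ/(2\lambda)\ge(1+\delta)d\log R$. By Markov's inequality,
$$P(T_\Psi(\beta)\ge\theta m)\le\exp\big(-(J/2-3\gamma)m/\lambda\big)\le R^{-(1+\delta/2)d}.$$
This proves (iii) for $r\le R^{1+\gamma}$.

For $r>R^{1+\gamma}$, use $\Psi\le\psi$ and $\mathbb E\psi(g)^2\le1/r$. Put $u=\frac12\log(1+\gamma r/k)$, so that $ue^u\le e^{2u}-1=\gamma r/k$. Then
$$\mathbb Ee^{u\psi(g)}\le1+u\gamma/k+u^2e^u/r\le1+2u\gamma/k.$$
It follows that $P(T_\Psi(\beta)\ge\theta m)\le e^{-um/10}$. Since $m\ge2d(k/R)\log R$, this is at most $r^{-2d}$ provided that
$$\frac kR\cdot\log R\cdot\log(1+\gamma r/k)\ge20\log r.\tag{9}$$

If $r\le k/\gamma$, the left side of (9) is at least $\frac\gamma2\frac rR\log R$. This suffices because $r/R\ge R^\gamma$ is large. If $r>k/\gamma$, write
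$$\log r=\log R+\log(k/R)+\log(1/\gamma)+\log(\gamma r/k).$$
The first two factors in (9) are large, and the third is at least $\log2$. Their product exceeds $80$ times each of these four terms. This proves (9). ∎

### B.3 Proof of Lemma 5.3

Every search region contains the $\epsilon$-ball around $\beta_j^*$. It also lies inside the fixed ball $\mathcal B$ of radius $K_2=2K_1+\epsilon$ around $\beta_j^*$.

**Low SNR.** Take $\Psi_1=\psi$. By Lemma 5.1, (3) and (8), with probability at least $1-2e^{-d}$, every $\beta\in\mathcal B$ satisfies
$$\frac{T_\psi(\beta)-T_\psi(\beta_j^*)}{m}\le\kappa\Big(\sqrt{1+\|\beta-\beta_j^*\|^2}\Big)-\kappa(1)+\frac1k+\frac C{\sqrt{\log R}}.$$
The right side is negative when $\|\beta-\beta_j^*\|\ge\epsilon$, so no such point is a maximizer.

**High SNR.** Let $\eta>0$ be a small constant. Put $H=(2+3K_2)/\sqrt\eta$ and $\Psi_1(g)=(H^2-g^2)_+$.

Let $I$ index the samples with label $j$, and let $\mathbf X$ be their design matrix. Let $\bar\beta$ be their least-squares estimate and $\bar g$ its residual vector. We use the following fact [18, Corollary 5.35]: the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+v$ of $\sqrt N$, except with probability $2e^{-v^2/2}$.

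With probability at least $1-Ce^{-cd}$, four statements hold.

1. We have $(1-\gamma)m\le|I|\le2m$ and $\|\mathbf X\|_{op}\le3\sqrt m$. The noise vector on $I$ has norm at most $2\sqrt m$.

2. We have $\|\bar\beta-\beta_j^*\|\le(1-\gamma)\epsilon$. Indeed, the squared error is a ratio of independent variables $\chi^2_d/\chi^2_{|I|-d+1}$, and $|I|-d\ge(1+\delta/2)d/\epsilon^2$.

3. Every $F\subset I$ with $|F|\le\eta m$ satisfies
$$\sigma_{\min}(\mathbf X_{I\setminus F})\ge c_0\sqrt m,\qquad\|\bar g_F\|\le\eta^{1/3}\sqrt m,$$
where $c_0>0$ depends only on $\delta$. The first bound uses $m\ge(1+\delta)d$. The second uses that, given $\mathbf X$, the vector $\bar g$ is centered Gaussian with covariance at most the identity. For small $\eta$, both survive a union bound over the at most $(2e/\eta)^{\eta m}$ sets $F$.

4. The samples outside $I$ contribute at most $\eta m$ to $T_{\Psi_1}$, everywhere on $\mathcal B$.

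To verify statement 4, take a $\nu$-net of $\mathcal B$ with at most $(3K_2/\nu)^d$ points, and set $x=1+\log(3K_2/\nu)$. For a small constant $\nu$, Lemma 5.1 bounds the variation of this contribution near every net point by $\eta m/2$, except with probability $2e^{-d}$.

At a net point, the contribution is at most $H^2$ times a binomial variable with $n$ trials and success probability at most $2H/R$. It therefore exceeds $\eta m/2$ with probability at most
$$\Big(\frac{4eH^3k}{\eta R}\Big)^{\eta m/(2H^2)}\le e^{-xd},$$
because $R/k\ge K$. A union bound gives statement 4.

Now let $\hat\beta$ be a maximizer and put $v=\hat\beta-\bar\beta$. Let $F\subset I$ index the residuals of $\hat\beta$ that exceed $H$ in absolute value. By statement 1 and the choice of $H$, we have $|F|\le\eta m$. By statement 2, $\bar\beta$ lies in the search region. Comparing the scores of $\hat\beta$ and $\bar\beta$, and using statement 4, gives
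$$\|(\bar g-\mathbf Xv)_{I\setminus F}\|^2\le\|\bar g\|^2+\eta m.$$
Expand the square and use $\mathbf X^\top\bar g=0$:
$$\|\mathbf X_{I\setminus F}\,v\|^2\le\|\bar g_F\|^2+2\|\bar g_F\|\,\|\mathbf Xv\|+\eta m.$$
Since $\|v\|\le2K_2$, statements 1 and 3 give
$$c_0^2\|v\|^2\le\eta^{2/3}+12K_2\eta^{1/3}+\eta.$$
For small enough $\eta$, this yields $\|v\|\le\gamma\epsilon$. Together with statement 2, it proves $\|\hat\beta-\beta_j^*\|\le\epsilon$. ∎
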